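# Short proofs for expressible inspections

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert announces rational-valued probabilistic predictions about a sequence of outcomes from a finite set with at least two elements. Hu and Shmaya (2013) showed that some computable test passes a true expert with high probability and cannot be manipulated by any computable strategy. We give a shorter proof, in which the test enumerates sequences of outcomes instead of forecasting strategies. The conclusion is stronger: every computable strategy fails with probability 1 on some computable sequence. We also give a short proof of their companion theorem, that a computable test that passes true experts with high probability can be manipulated with the halting problem as an oracle.

**Keywords.** Expert testing, computability, likelihood, minimax theorem.

**JEL classification.** C44, D81, D83.

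## 1. Introduction

A principal who pays for probabilistic forecasts would like to know whether the forecaster understands the process that generates the data. Suppose that her test sees only the predictions actually made, can reject only at a finite time, and rarely rejects a true expert. Then a false expert who randomizes suitably can also pass with high probability, whatever the data (Olszewski and Sandroni 2008, Shmaya 2008).

Hu and Shmaya (2013) asked how much computing power this takes when the test is *expressible*, that is, implemented by an algorithm. They work with finitely many outcomes and rational probabilities, as we do throughout. Their main theorem gives an expressible test that passes true experts and that no computable strategy manipulates. Their second theorem says that an oracle for the halting problem suffices to manipulate any expressible test that passes true experts. We reprove both theorems in full, without using their lemmas.

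Our proof of the main theorem changes what the test enumerates. Hu and Shmaya run through all codes of strategies and compute from each code a finite realization designed to defeat it. They then convert the resulting test, which need not be decidable, into an equivalent decidable one. The test below makes no reference to strategies. It rejects when a program has printed an initial part of the data and the expert has given that part too small a likelihood. It is decidable as defined. What remains is to see that every computable strategy lets its likelihood vanish along some computable sequence, and this follows from a one-period identity.

The ingredients are familiar. Likelihood thresholds with summable levels, bounded running times, and the expected likelihood of a randomizing expert all appear in Hu and Shmaya's proof. Choosing the least likely next outcome is the argument of Oakes (1985) and Dawid (1985), which Hu and Shmaya recall for deterministic strategies. V'yugin (2008) uses a more elaborate diagonalization to miscalibrate computable randomized forecasts. Olszewski and Sandroni (2009, Sections 3 and 4.2) build tests around a fixed countable set of paths, and our test is a finite-time relative of their likelihood test, with the computable paths as that set. Weighting programs by their indices is standard in algorithmic randomness (Zvonkin and Levin 1970). Our contribution is the combination, which shortens the proof and yields rejection with probability 1.

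For the second theorem, we let the false expert solve one matrix game per period. The method is that of Vovk and Shafer (2005). We apply it to the largest probability with which a truthful continuation is rejected, a version of the upper prequential probability of Vovk (2009) and Vovk and Shen (2010). This quantity can be computed from the halting problem, so no compactness argument over strategies is needed.

## 2. Tests and forecasting strategies

The model is that of Hu and Shmaya (2013). Fix a finite set $S$ of outcomes with $|S|\ge 2$. A *word* is a finite sequence of outcomes, and $e$ denotes the empty sequence. Let $\Delta(S)$ be the set of distributions over $S$. For a finite or countable set $Z$, let $\Delta_a(Z)$ be the set of *admissible* distributions over $Z$: those with finite support and rational values.

In period $n=0,1,\dots$, the expert announces $p_n\in\Delta_a(S)$, and then an outcome $s_n$ occurs. A *history* of length $t$ is a sequence $\sigma=(p_0,s_0,\dots,p_{t-1},s_{t-1})$. An (admissible) *strategy* $f$ assigns to each history a lottery $f(\sigma)\in\Delta_a(\Delta_a(S))$ over the next prediction. A *test* is a set $T$ of histories. A history is *rejected* if one of its nonempty initial segments lies in $T$. Thus all tests here are prequential rejection tests.

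Let $\mathcal X=(X_0,X_1,\dots)$ be an $S$-valued process. A strategy $f$ generates random predictions $P_n$ and histories $\sigma_n=(P_0,X_0,\dots,P_{n-1},X_{n-1})$, where $P_n$ has conditional distribution $f(\sigma_n)$ given $\sigma_n$ and $\mathcal X$. The probability of failure is
$$R(T,f,\mathcal X)=\mathbb P(\sigma_n\text{ is rejected for some }n).$$
We regard a sequence $x\in S^{\mathbb N}$ as a deterministic process.

A process is *admissible* if the conditional distribution of the next outcome after each word is admissible. The true expert's strategy $f_{\mathcal X}$ announces these distributions. A test *does not reject admissible truth with probability* $1-\epsilon$ if $R(T,f_{\mathcal X},\mathcal X)<\epsilon$ for all admissible $\mathcal X$. A strategy $f$ *$\epsilon$-manipulates* $T$ if $R(T,f,\mathcal X)<\epsilon$ for all $\mathcal X$, admissible or not.

## 3. Expressible tests

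### 3.1 *Preliminaries on computability*

We need two basic facts (see Odifreddi 1989). First, consider programs that take no input and print symbols of $S$ one after another, producing a finite or infinite output. They can be numbered $1,2,\dots$ so that the word printed by program $m$ in its first $t$ steps is a total computable function of $(m,t)$. An infinite sequence is *computable* if some program prints it.

Second, a machine with the halting problem $H$ as an oracle can decide whether a given algorithmic search ever stops.

### 3.2 *Expressible tests*

Histories and admissible distributions are finite objects, so they can be inputs and outputs of algorithms. A distribution is written as the list of its support points and their probabilities.

**Definition 1.** A test is *expressible* if an algorithm decides which histories belong to it.

A strategy is *computable* if an algorithm computes $\sigma\mapsto f(\sigma)$. An admissible process $\mathcal X$ is *computable* if $f_{\mathcal X}$ is. In particular, a computable sequence $x$ is a computable process, whose true expert announces the point mass at $x_n$ in period $n$.

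## 4. Results

The first result contains Theorem 1 of Hu and Shmaya (2013), whose conclusion is that $R(T,f,\mathcal X)>1-\epsilon$ for some computable process $\mathcal X$.

**Theorem 1.** *Let $\epsilon>0$. Some expressible test $T$ has both of the following properties.*

1. *$T$ does not reject admissible truth with probability $1-\epsilon$.*
2. *For each computable strategy $f$, there is a computable sequence $x\in S^{\mathbb N}$ with $R(T,f,x)=1$.*

*Sketch of the proof.* As long as the data agree with the output of program $m$, the test requires the announced likelihood to be at least $\epsilon2^{-m}$. A true expert violates this requirement with probability less than $\epsilon 2^{-m}$. Against a computable strategy, Nature can compute in each period an outcome that at least halves the expected likelihood. Some program prints these outcomes, and the likelihood almost surely falls below that program's threshold. □

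Because the sequence is infinite, it does not matter which program prints it. This is why we need neither a map from codes of strategies to realizations nor a horizon adjusted to each code.

The second result is Theorem 2 of Hu and Shmaya (2013).

**Theorem 2.** *Suppose that $T$ is expressible and does not reject admissible truth with probability $1-\epsilon$, and let $\delta>0$. Then some admissible strategy computable from $H$ $(\epsilon+\delta)$-manipulates $T$.*

*Sketch of the proof.* Let $V(\sigma)$ be the highest risk of rejection for an expert who is truthful from $\sigma$ onward. It starts at no more than $\epsilon$ and equals 1 after rejection. By the minimax theorem, some lottery over predictions keeps the expected increase in $V$ arbitrarily small, whichever outcome occurs. The oracle finds such a lottery. □

This argument replaces the finite-horizon games, the perturbation estimates for strategies, the tree of partial strategies, and the Kreisel basis lemma used in the original proof.

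**Remark 1.** Theorem 1 does not rely on a convention for conditioning on null events. Take a rational $\eta$ with $0<\eta<\min\{\epsilon,1\}$. Let $\mathcal X$ equal $x$ with probability $1-\eta$ and be an independent uniform sequence otherwise. Every word then has a positive, computable rational probability. So $\mathcal X$ is a computable process with full support, and $R(T,f,\mathcal X)\ge1-\eta>1-\epsilon$.

## 5. Proofs

### 5.1 *Proof of Theorem 1*

By decreasing $\epsilon$, we may assume that it is rational.

*The test.* Put $(p_0,s_0,\dots,p_{t-1},s_{t-1})$ in $T$ if, for some $1\le m,n\le t$, the word printed by program $m$ in its first $t$ steps begins with $s_0,\dots,s_{n-1}$, and
$$\prod_{k<n}p_k[s_k]<\epsilon2^{-m}. \tag{1}$$
To decide membership, run $t$ programs for $t$ steps each and compare finitely many rational numbers. Hence $T$ is expressible.

*The true expert.* Under $f_{\mathcal X}$, the product in (1) is almost surely the probability that $\mathcal X$ begins with the word $s_0,\dots,s_{n-1}$. Let $u_m$ be the shortest initial segment of the output of program $m$ whose probability is below $\epsilon2^{-m}$, if there is one. Rejection through program $m$ requires that $u_m$ exist and that $\mathcal X$ begin with it. Therefore
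$$R(T,f_{\mathcal X},\mathcal X)<\sum_{m\ge1}\epsilon2^{-m}=\epsilon .$$

*The false expert.* Let $f$ be computable. For a word $w=(s_0,\dots,s_{n-1})$, let
$$\ell(w)=\mathbb E\prod_{k<n}P_k[s_k],$$
where the $P_k$ are the predictions of $f$ along $w$. Each value of $f$ is a finite rational lottery, so $\ell(w)$ is a rational number that can be computed from $w$. The joint distribution of $P_0,\dots,P_n$ does not depend on the outcome $s$ that follows $w$, and $\sum_sP_n[s]=1$. Hence
$$\sum_{s\in S}\ell(ws)=\ell(w),\qquad \ell(e)=1. \tag{2}$$
Recursively, let $x_n$ be the first $s$, in a fixed order on $S$, that minimizes $\ell(x_0,\dots,x_{n-1},s)$. Then $\ell(x_0,\dots,x_{n-1})\le2^{-n}$ by (2), and $x$ is computable, so some program $m$ prints it.

Fix $n\geq 1$. For all large $t$, we have $m,n\le t$ and program $m$ prints $x_0,\dots,x_{n-1}$ within $t$ steps. So an expert who is never rejected along $x$ has $\prod_{k<n}P_k[x_k]\ge\epsilon2^{-m}$. By Markov's inequality,
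$$1-R(T,f,x)\le\frac{2^{-n}}{\epsilon2^{-m}} .$$
Letting $n\to\infty$ gives $R(T,f,x)=1$. □

### 5.2 *Proof of Theorem 2*

**Notation.** A *plan* is a map $a$ from words to $\Delta_a(S)$. It continues a history $\sigma$ truthfully as follows: when $w$ is the word of outcomes observed since $\sigma$, the expert announces $a(w)$ and the next outcome is drawn from $a(w)$. Let $V(\sigma)\in[0,1]$ be the supremum, over plans, of the probability that this continuation reaches a rejected history.

Clearly $V=1$ on rejected histories. A plan started at $e$ describes an admissible process and its true expert, so $V(e)\le\epsilon$. A plan may announce $p$ and then, after each outcome $s$, follow a nearly optimal plan for $(\sigma,p,s)$. Therefore
$$\sum_{s\in S}p[s]\,V(\sigma,p,s)\le V(\sigma)\qquad\text{for all }p\in\Delta_a(S). \tag{3}$$

**Lemma 1.** *Given a history $\sigma$ and a rational $\eta>0$, a machine with oracle $H$ can find $\lambda\in\Delta_a(\Delta_a(S))$ such that*
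$$\sum_p\lambda[p]\,V(\sigma,p,s)<V(\sigma)+\eta\qquad\text{for all }s\in S. \tag{4}$$

*Proof.* We first show that such a $\lambda$ exists. Choose a finite set $G\subset\Delta_a(S)$ such that every $q\in\Delta(S)$ is within $L_1$ distance $\eta/2$ of some $p\in G$. Consider the matrix game in which the expert picks $p\in G$, Nature picks $s\in S$, and the expert pays $V(\sigma,p,s)$. Against a mixed action $q$ of Nature, a nearby $p$ costs at most $V(\sigma)+\eta/2$, by (3) and $0\le V\le1$. By von Neumann's minimax theorem, one lottery over $G$ costs at most this much against every $s$. Any sufficiently close rational lottery satisfies (4).

Next, let $c$ be rational. We have $V(\sigma)>c$ exactly when, for some plan and some $n$, the probability of reaching a rejected history within $n$ further periods exceeds $c$. That probability depends only on the finite table of the plan's values on words shorter than $n$. It is a rational number computable from $\sigma$ and the table, because $T$ is decidable. Every such table extends to a plan. So a search through all tables for a probability above $c$ stops if and only if $V(\sigma)>c$. The oracle decides this, and bisection then gives $V(\sigma)$ to any precision.

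Finally, enumerate the pairs $(\lambda,j)$ with $\lambda\in\Delta_a(\Delta_a(S))$ and $j\in\mathbb N$. Stop at the first pair for which approximations of $V$ to precision $2^{-j}$ certify (4). The search ends because (4) consists of finitely many strict inequalities and has a solution. □

*Proof of Theorem 2.* By decreasing $\delta$, we may assume that it is rational. For a history $\sigma$ of length $n$, let $f(\sigma)$ be the lottery found in Lemma 1 with $\eta=\delta2^{-n-2}$. Then $f$ is admissible and computable from $H$.

Let $\mathcal X$ be any process. Conditional on $\mathcal X$ and $\sigma_n$, the outcome $X_n$ is fixed and $P_n$ has distribution $f(\sigma_n)$. So (4) gives
$$\mathbb E\,V(\sigma_{n+1})\le\mathbb E\,V(\sigma_n)+\delta2^{-n-2}.$$
Summing over periods, we obtain
$$\mathbb P(\sigma_n\text{ is rejected})\le\mathbb E\,V(\sigma_n)\le V(e)+\delta/2\le\epsilon+\delta/2 .$$
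The events on the left increase with $n$, so $R(T,f,\mathcal X)\le\epsilon+\delta/2<\epsilon+\delta$. □
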